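# Tuning and the oracle property of penalized estimating equations for longitudinal survey data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle property of survey-weighted penalized generalized estimating equations (GEE) is known for suitable deterministic tuning parameters. We ask whether it survives when they are chosen by a Bayesian information criterion (BIC). We take the dimension, the number of waves and the working correlation as fixed. The mean model is correct, the intercept is unpenalized, and the criterion is minimized over all penalized solutions in a compact set.

A linear differential equation determines the links and variance functions for which the Pearson-residual BIC of Wang, Wang and Wang is always consistent. This classification assumes a correct variance function, and its positive half needs a mild curvature condition. For logistic regression under working independence, the tuned estimator is inconsistent for every nondegenerate bounded covariate distribution and every nonzero slope vector. Replacing the Pearson statistic by a smooth Bregman loss restores consistent selection. However, if the working correlation is not diagonal and the variance function is not constant, no such loss gives the oracle property in all superpopulations. Adding one term to the loss restores it for every link, variance function and working correlation.

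*Keywords:* Bregman loss; Generalized estimating equations; Information criterion; Pearson residuals; Sampling weights

## 1. Introduction

Regression analyses of longitudinal surveys commonly use the GEE of [12] with sampling weights; see [2]. Following [11], Wang, Wang and Wang [17] added a penalty in order to select variables. Their theory concerns deterministic tuning parameters that vanish at a suitable rate. Their implementation chooses these parameters by a BIC built from weighted Pearson residuals.

Two features of the tables in [17] suggest that this step matters. In their linear example with the correct working correlation, the right model is found in at least 99% of the weighted fits, yet the median model error is 1.4 to 2.2 times that of the oracle. In their logistic example, the adaptive LASSO slopes are biased toward zero by 7% to 21%.

Consistency of BIC tuning was established by [15,19,8] when the criterion uses the loss that the estimator minimizes. The criteria of [16] and, for surveys, [6] are built from quadratic inference functions. A GEE generally minimizes no loss [13, Section 9.3], so criteria such as those of [14,17] measure fit by a different one. The closest general theory for this situation is that of [5], which treats tuned Z-estimators under a nonsingularity condition. As noted there, the condition fails when the population solution does not depend on the tuning parameter. This happens for SCAD over a whole interval of tuning values.

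Two earlier observations concern Pearson residuals. Generalized cross-validation based on them tends to oversmooth [18]. For binary data they are tied to the exponential loss, whose minimizer is half the log-odds [9].

In this paper we determine when the tuned estimator keeps the oracle property, in the fixed-dimensional setting of Section 2. There are three main findings.

1. A regular loss that is minimized at the true parameter selects the right variables. The tuned estimator is then, to first order, the oracle estimator plus the projection onto a cone of the difference between two estimators. Limits of this form are classical for parameters on a boundary [4]. Here the parameter is interior, and the cone is created by tuning.
2. Under a correct variance function and a curvature condition, the Pearson BIC falls into one of three classes, which we identify exactly. It always has the oracle property, or it is always selection consistent but can lack that property, or it can be inconsistent.
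3. A smooth Bregman loss always gives the oracle property if and only if the GEE is its gradient up to a constant factor. An added term removes this restriction.

Section 2 states the results, and Section 3 gives the modified criterion. Section 4 compares the theory with the tables of [17], and Section 5 discusses its limits. Proofs are in the Appendix.

## 2. Methodology

### 2.1. General setting

The finite population consists of $N$ independent copies $z_i$ of $z=(x,y)$. Here $y\in\mathbb R^m$, and $x$ is an $m\times d$ matrix with first column $\mathbf 1$. Both $m$ and $d$ are fixed. A sample $s$ of size $n$ is drawn by a design that may depend on the whole population, with inclusion probabilities $\pi_i$ and $\pi_{ik}$. Put
$$w_i=1/\pi_i,\qquad \hat N=\sum_{i\in s}w_i,\qquad \hat Eh=\hat N^{-1}\sum_{i\in s}w_ih(z_i).$$

The inverse link $\mu=g^{-1}$ maps an open interval $\mathcal I$ onto an open interval $\mathcal M$, with $\mu'>0$. The variance function $V$ is positive on $\mathcal M$. Both functions are infinitely differentiable. The working correlation matrix $R$ is fixed and positive definite. For $\eta=x\beta$, let $\mu$ also denote the vector with entries $\mu_t=\mu(\eta_t)$, and put
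$$\Delta=\operatorname{diag}\{\mu'(\eta_t)\},\qquad A=\operatorname{diag}\{V(\mu_t)\},\qquad G=A^{1/2}RA^{1/2},$$
$$\hat S(\beta)=\hat E\,x^{\rm T}\Delta G^{-1}(y-\mu),\qquad \hat H(\beta)=\hat E\,x^{\rm T}\Delta G^{-1}\Delta x .$$
Removing the hat from such a function means replacing $\hat E$ by $E$.

Conditions (C1)–(C3) are assumed throughout, and (C4) only where stated.

- **(C1)** $n/N$ has a limit in $(0,1]$. For positive constants $\pi_*$ and $C_*$, $\min_i\pi_i\ge\pi_*$ and $n\max_{i\ne k}|\pi_{ik}-\pi_i\pi_k|\le C_*$.
- **(C2)** $x$ is bounded, $Ex^{\rm T}x$ is positive definite and $E\|y\|^4<\infty$. The parameter set $\mathcal B$ is compact and convex. The entries of $x\beta$, $\beta\in\mathcal B$, lie in a compact subset of $\mathcal I$.
- **(C3)** $E(y\mid x)=\mu_0:=\mu(x\beta_0)$ for an interior point $\beta_0$ of $\mathcal B$ with at least one nonzero slope, and ${\rm pr}(y\ne\mu_0)>0$.
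- **(C4)** $\operatorname{Var}(y_t\mid x)=\phi V(\mu_{0t})$ for some $\phi>0$.

Condition (C1) is part of the design assumptions of [17].

Let $M(\beta)=\{1\}\cup\{j:\beta_j\ne0\}$ and $\mathcal A=M(\beta_0)$. We identify $\mathbb R^{\mathcal A}$ with the vectors that vanish off $\mathcal A$. The oracle estimator $\hat\beta^o$ is the root of $\hat S_{\mathcal A}$ in $\mathbb R^{\mathcal A}$ near $\beta_0$. We write $H$ for the $\mathcal A\times\mathcal A$ block of $H(\beta_0)$.

### 2.2. Penalized survey-weighted GEE and its tuning

The penalized equations are $\hat S_1(\beta)=0$ and, for $j\ge2$,
$$\hat S_j(\beta)=p'_{\lambda_j}(|\beta_j|)\operatorname{sgn}\beta_j\ \text{ if }\beta_j\neq0,\qquad |\hat S_j(\beta)|\le p'_{\lambda_j}(0)\ \text{ if }\beta_j=0. \tag{1}$$
We consider three penalties.

- The adaptive LASSO (ALASSO) [20] has $p'_\lambda=\lambda/|\tilde\beta_j|$, where $\tilde\beta$ is root-$n$ consistent and has no zero entry.
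- SCAD [7] has $p'_\lambda(t)=\min\{\lambda,(c_*\lambda-t)_+/(c_*-1)\}$ with $c_*>2$.
- HARD has $p'_\lambda(t)=2(\lambda-t)_+$. For this penalty we set $c_*=1$.

There are three tuning schemes.

- **(T1)** Any of these penalties, with $\lambda_2,\dots,\lambda_d\ge0$ chosen separately, as in the formulas of [17].
- **(T2)** ALASSO with a common $\lambda\ge0$.
- **(T3)** SCAD or HARD with a common $\lambda\ge0$.

Results hold for each scheme unless one is named. A *candidate* is a point of $\mathcal B$ that solves (1) for some tuning value allowed by the scheme. Every candidate satisfies
$$J(\beta):=\beta^{\rm T}\hat S(\beta)=\sum_{j\ge2}|\beta_j|\,p'_{\lambda_j}(|\beta_j|)\ \ge0. \tag{2}$$

Without its numerical perturbation $\epsilon$, the effective number of parameters of [17] is
$${\rm df}(\beta)=\operatorname{tr}\big[\{\hat H_{MM}(\beta)+\Sigma_\lambda\}^{-1}\hat H_{MM}(\beta)\big],\qquad M=M(\beta).$$
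The diagonal matrix $\Sigma_\lambda$ has entry $0$ for the intercept. Its other entries are $p'_{\lambda_j}(|\beta_j|)/|\beta_j|=\hat S_j(\beta)/\beta_j$. All our results also hold with ${\rm df}(\beta)=|M(\beta)|$.

Given a measure of fit $\hat L$, the *tuned estimator* $\hat\beta$ is any candidate that minimizes
$${\rm BIC}(\beta)=\log\hat L(\beta)+\kappa_n\,{\rm df}(\beta), \tag{3}$$
where $n\kappa_n\to\infty$ and $n^{1/2}\kappa_n\to0$ in probability. The criterion of [17] has $\kappa_n=\log(m\hat N)/(m\hat N)$ and $\hat L=\hat P$, where
$$\hat P(\beta)=\frac1m\hat E\sum_{t=1}^m\frac{(y_t-\mu_t)^2}{V(\mu_t)} .$$

We use the following terms.

- $\hat\beta$ is *selection consistent* if $\hat\beta-\beta_0=O_p(n^{-1/2})$ and ${\rm pr}\{M(\hat\beta)=\mathcal A\}\to1$.
- It has the *oracle property* if, in addition, $\hat\beta-\hat\beta^o=o_p(n^{-1/2})$.
- It is *bounded away from $\beta_0$* if ${\rm pr}(\|\hat\beta-\beta_0\|>\varepsilon)\to1$ for some $\varepsilon>0$.

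### 2.3. Asymptotic results

Let $e_j$ be the $j$th unit vector, and let $j$ range over $\mathcal A\setminus\{1\}$. Define $U\subset\mathbb R^{\mathcal A}$ as the convex cone generated by

- the vectors $\operatorname{sgn}(\beta_{0j})e_j$ under (T1);
- the single vector $\sum_je_j/\beta_{0j}$ under (T2);
- the single vector $\operatorname{sgn}(\beta_{0j^*})e_{j^*}$ under (T3), where $j^*$ minimizes $|\beta_{0j}|$.

Under (T3) the cone is defined only when $j^*$ is unique. Put $K=-H^{-1}U$.

Call $f(z,\beta)$ *regular* if it meets two requirements. First, $f$ and its first three derivatives in $\beta$ have a square-integrable envelope on $\mathcal B$. Second, $F=Ef$ has its unique minimum at $\beta_0$, with positive value and positive definite Hessian.

For such an $f$, let $Q$ be the $\mathcal A\times\mathcal A$ block of that Hessian. Let $\Pi$ be the projection onto $K$ in the norm $\|v\|_Q=(v^{\rm T}Qv)^{1/2}$. Let $\check\beta$ minimize $\hat F=\hat Ef$ over $\mathcal B\cap\mathbb R^{\mathcal A}$, and put $W_n=\check\beta-\hat\beta^o$.

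**Theorem 1.** *Suppose that $\hat L=\hat F+\gamma J$ at every candidate, where $f$ is regular and $\gamma\ge0$ is a constant.*

*(i) $\hat\beta$ is selection consistent.*

*(ii) If $\gamma>0$, then $\hat\beta-\hat\beta^o=O_p(n^{-1})$.*

*(iii) If $\gamma=0$ and $W_n=o_p(n^{-1/2})$, then $\hat\beta$ has the oracle property.*

*(iv) If $\gamma=0$, and $j^*$ is unique under (T3), then*
$$\hat\beta=\hat\beta^o+\Pi(W_n)+o_p(n^{-1/2}). \tag{4}$$

No central limit theorem is needed here, and (C1) does not supply one [3]. Under simple random sampling, $n^{1/2}(\hat\beta^o-\beta_0,W_n)$ has a centered normal limit. Since $K$ contains no line, a non-negligible projection term in (4) then gives $n^{1/2}(\hat\beta-\beta_0)$ a limit with nonzero mean.

In the linear model the cost has a closed form.

**Corollary 1.** *Take the identity link, $V=1$, $\operatorname{Cov}(y\mid x)=\phi R$, $\hat L=\hat P$ and simple random sampling. Suppose that the penalized covariates are centered, with $Ex_{tj}x_{t'k}=\Gamma_{tt'}\Sigma_{jk}$ for covariance matrices $\Gamma$ and $\Sigma$. Put $d_a=|\mathcal A|-1$ and*
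$$v_R=\phi/\operatorname{tr}(R^{-1}\Gamma),\qquad v_I=\phi\operatorname{tr}(R\Gamma)/(\operatorname{tr}\Gamma)^2 .$$
*Then the slope vector satisfies*
$$n(\hat\beta-\beta_0)_{-1}^{\rm T}\,\Sigma\,(\hat\beta-\beta_0)_{-1}\ \to\ v_R\,\chi^2_{d_a-B}+v_I\,\chi^2_B \tag{5}$$
*in distribution, with the two chi-squared variables independent given $B$, in the following cases:*

- *$B\sim{\rm Bernoulli}(1/2)$ under (T2), and under (T3) with $j^*$ unique;*
- *$B\sim{\rm Binomial}(d_a,1/2)$ under (T1) with $\Sigma$ diagonal.*

The oracle corresponds to $B=0$, and the working-independence oracle to $B=d_a$. In the second case, therefore, tuning gives back on average half of what was gained by modeling the correlation.

We now turn to the Pearson criterion in general. Call $(g,V,R)$ *compatible* if
$$V'(\mu)g'(\mu)=a_0+a_1g(\mu)\ \text{ on }\mathcal M,\ \text{ for some }a_0\in\mathbb R,\ a_1\ge0, \tag{6}$$
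and at least one of the following holds:

- $V$ is constant;
- $R=I$;
- $V^{1/2}$ is affine and the rows of $R$ have equal sums.

A constant $V$ satisfies (6) with $a_0=a_1=0$.

**Theorem 2.** *Let $\hat L=\hat P$ and assume (C4).*

*(i) If $(g,V,R)$ is not compatible, there are a finitely supported law of $x$ and a $\beta_0$ such that $\hat\beta$ is bounded away from $\beta_0$ for every response law and design satisfying (C1)–(C4).*

*In (ii) and (iii), suppose that $(g,V,R)$ is compatible and that $\phi V''>-2$ on $\mathcal M$, as holds for convex $V$.*

*(ii) $\hat\beta$ is selection consistent. It has the oracle property if $a_1>0$, or if $V$ is constant and $R=I$.*

*(iii) In every other such case, the oracle property fails for some superpopulation under simple random sampling.*

For the logit link, no special construction is needed. Put
$$p=m^{-1}\sum_tEy_t,\qquad \beta^\circ=g(p)e_1,\qquad C^R=E\,x^{\rm T}R^{-1}(y-p\mathbf 1),$$
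and let $C^I$ be the last vector with $R=I$.

**Theorem 3.** *Take binary responses, the logit link, $V(\mu)=\mu(1-\mu)$ and $\hat L=\hat P$. Let $\beta^\circ$ be interior to $\mathcal B$.*

*(i) Suppose that the rows of $R$ have equal sums and that $\operatorname{sgn}C^R_j=\operatorname{sgn}C^I_j$ for all $j$. The sign condition is automatic if $R=I$ or if the covariates do not vary over time. Then $\hat\beta$ is bounded away from $\beta_0$.*

*(ii) Take $R=I$ and scheme (T2), and suppose $\beta_{0d}=0$. There is $\vartheta_0>0$ such that, if $\beta_{0d}$ is changed to any fixed $\vartheta$ with $0<|\vartheta|<\vartheta_0$, then ${\rm pr}(\hat\beta_d=0)\to1$.*

An obvious response is to use a loss whose expectation is minimized at the mean for every distribution. Under smoothness assumptions these are the Bregman losses [1],
$$\ell(y,\mu)=\Phi(y)-\Phi(\mu)-\nabla\Phi(\mu)^{\rm T}(y-\mu). \tag{7}$$
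We take $\Phi$ convex on a convex set containing $\mathcal M^m$ and the responses, with $E\Phi(y)^2<\infty$. On $\mathcal M^m$ it is infinitely differentiable with positive definite Hessian. Examples are squared error and the quasi-deviance underlying the criterion of [14]. The loss need not be additive over time.

**Theorem 4.** *Let $\hat L=\hat E\ell(y,\mu)$ with $\ell$ as in (7). Then $\hat\beta$ is selection consistent.*

*(i) If $\nabla^2\Phi=cG^{-1}$ on $\mathcal M^m$ for a constant $c$, then $\hat\beta$ has the oracle property.*

*(ii) Otherwise, there are a finitely supported law of $x$ and a $\beta_0$ for which the oracle property fails under simple random sampling whenever $\operatorname{Cov}(y\mid x)$ is nonsingular.*

*(iii) If $R\neq I$ and $V$ is not constant, every loss (7) is in case (ii).*

## 3. Implementation

The quantity $J$ in (2) equals $\beta_M^{\rm T}\Sigma_\lambda\beta_M$, so it is available from the last step of the algorithm of [17]. For any loss (7) and any fixed $\gamma>0$, define
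$${\rm BIC}^+(\beta)=\log\Big\{\hat E\ell(y,\mu)+\gamma\sum_{j\ge2}|\beta_j|\,p'_{\lambda_j}(|\beta_j|)\Big\}+\kappa_n\,{\rm df}(\beta). \tag{8}$$

**Theorem 5.** *For every $g$, $V$ and $R$, any candidate that minimizes (8) is selection consistent and satisfies $\hat\beta-\hat\beta^o=O_p(n^{-1})$. Condition (C4) is not required. The conclusion also holds if $R$ is replaced throughout by an estimate that does not depend on $\beta$ and converges in probability to a positive definite matrix.*

Shrinking the fit by a distance of order $n^{-1/2}$ can lower the loss by order $n^{-1}$ purely by chance. The added term charges order $n^{-1/2}$ for such a move. It requires no refitting and no restriction on the range of $\lambda$.

## 4. Examples

### 4.1. Example 1: standard families

Table 1 evaluates Theorem 2. "Selection" means always selection consistent, but not always oracle. "Fails" means inconsistent for some covariate law. For binary data, $V'g'$ passes from positive to negative as $g$ increases, so no link satisfies (6).

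**Table 1.** Behavior of the Pearson BIC. The last two columns have $R\ne I$.

| $V(\mu)$ | Link | Independence | Exchangeable | AR(1), $m\ge3$ |
|---|---|---|---|---|
| $1$ | any | oracle | selection | selection |
| $\mu$ | identity | selection | fails | fails |
| $\mu$ | log | fails | fails | fails |
| $\mu^2$ | identity | oracle | oracle | fails |
| $\mu^2$ | log | selection | selection | fails |
| $\mu^2$ | $-1/\mu$ | fails | fails | fails |
| $\mu(1-\mu)$ | any | fails | fails | fails |

### 4.2. Example 2: the published simulations

The simulations of [17] use normal covariates and an estimated correlation, and the range searched for $\lambda$ is not reported. What follows is therefore a comparison, not a deduction from our theorems.

Their first example has $m=5$, $d_a=3$ and exchangeable correlation $0.95$. Taking $\Gamma=I$ gives $v_I/v_R=16.04$. With a common $\lambda$, the median of the limit in (5) is then about $1.69$ times that of the oracle. Table 2 shows the reported ratios.

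**Table 2.** Median model error relative to the oracle, computed from Table 1(b) of [17] under the exchangeable working correlation.

| $n$ | SCAD | HARD | ALASSO | Limit from (5) |
|---|---|---|---|---|
| 100 | 1.88 | 1.70 | 1.37 | 1.69 |
| 200 | 2.15 | 1.90 | 1.60 | 1.69 |

Under working independence the limiting ratio is $1$. The reported ratios are $1.00$ for HARD and ALASSO at both sample sizes. For SCAD they are $1.51$ and $1.29$, but SCAD still selects a wrong model there in 19% and 13% of the runs.

In their logistic example, the shrinkage of the ALASSO slopes is the kind of behavior that Theorem 3 describes. Their SCAD and HARD fits are close to the oracle. This is possible if the search stops before $\lambda$ reaches the smallest coefficient.

## 5. Discussion

An oracle theorem for deterministic tuning parameters need not carry over to the tuned estimator, even when the correct model is selected with probability tending to one. For penalized GEE the obstruction is a mismatch between the estimating function and the measure of fit. Criterion (8) removes its effect.

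Our negative results concern an unrestricted search and a fixed working correlation. They do not apply to (T3) if $c_*\lambda$ is kept a fixed distance below the smallest nonzero $|\beta_{0j}|$, a quantity that is unknown in practice. We have not treated unbalanced panels, growing dimension, or a correlation re-estimated for each $\lambda$. The finite-sample choice of $\gamma$ also remains to be studied.

## Appendix

Write $\delta=n^{-1/2}$. The letters $c$ and $C$ denote positive constants that may change. Statements about sample quantities hold with probability tending to one.

### A.1. Technical details

**Lemma A.1.** *If $Eh^2<\infty$, then $\hat Eh-Eh=O_p(\delta)$. Uniformly on $\mathcal B$ and in probability, $\hat P\to P$, the functions $\hat S$ and $\hat H$ converge with their first derivatives, and $\hat F$ converges with its first two derivatives if $f$ is regular.*

**Proof.** Given the population, $N^{-1}\sum_{i\in s}w_ih(z_i)$ is unbiased for the population mean. By (C1), its variance is at most
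$$\{(\pi_*N)^{-1}+C_*(\pi_*^2n)^{-1}\}\,N^{-1}\sum_{i\le N}h(z_i)^2=O_p(\delta^2).$$
The population mean is $Eh+O_p(\delta)$, and $h=1$ gives $\hat N/N=1+O_p(\delta)$. This proves the first claim. Each integrand in the second claim is Lipschitz in $\beta$ with a square-integrable constant. Since the weights are positive, a finite net gives uniformity. ∎

The $\mathcal A\times\mathcal A$ block of $\nabla S(\beta_0)$ is $-H$. Hence, for $u$ in a small fixed ball, $\beta\mapsto\beta+H^{-1}\{\hat S_{\mathcal A}(\beta)-u\}$ is a contraction of a small fixed ball about $\beta_0$ in $\mathbb R^{\mathcal A}$. Its fixed point $b(u)$ is the unique solution there of $\hat S_{\mathcal A}=u$, and its slopes have the signs of those of $\beta_0$. The map $b$ is $C$-Lipschitz, and uniformly in $u$,
$$b(0)=\hat\beta^o=\beta_0+O_p(\delta),\qquad b(u)=\hat\beta^o-H^{-1}u+O(\|u\|^2)+o_p(1)\|u\|. \tag{A.1}$$
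Put $\theta(\beta)=\max_{j\notin\mathcal A}|\beta_j|$, where an empty maximum is zero.

**Lemma A.2.** *Under (T3), assume that $j^*$ is unique in (b), and in (a) when $u\ne0$.*

*(a) Uniformly over $u\in U$ in a small fixed ball, there is a candidate $b(u')$ with $\|u'-u\|\le O_p(\delta)\|u\|+O_p(\delta^2)$.*

*(b) If $b(u')$ is a candidate and $u'=O_p(\delta)$, then $u'$ is within $O_p(\delta^2)$ of $U$.*

*(c) If $\beta=\beta_0+O_p(\delta)$ is a candidate, there is a candidate $\beta'\in\mathbb R^{\mathcal A}$ with*
$$\|\beta'-\beta\|\le O_p(1)\theta(\beta),\qquad \|\hat S_{\mathcal A}(\beta')-\hat S_{\mathcal A}(\beta)\|\le O_p(\delta)\theta(\beta).$$

**Proof.** For $\beta$ as in (c), let $\bar\beta$ be $\beta$ with its entries off $\mathcal A$ set to zero. Then $\bar\beta=b\{\hat S_{\mathcal A}(\bar\beta)\}$, and the Lipschitz bounds give
$$\|b\{\hat S_{\mathcal A}(\beta)\}-\beta\|\le C\theta(\beta). \tag{A.2}$$

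*Scheme (T1).* For fixed $t$, the value $p'_\lambda(t)$ ranges over $[0,\infty)$. So $b(u)$ is a candidate exactly when $u\in U$, which gives (a) and (b). For (c), take $\beta'=b\{\hat S_{\mathcal A}(\beta)\}$.

*Scheme (T2).* Let $v$ be the generator of $U$, and let $\tilde v=v+O_p(\delta)$ be the same vector computed from $\tilde\beta$. Then $b(u')$ is a candidate exactly when $u'=\lambda\tilde v$ and
$$\lambda\ge\Lambda(\lambda):=\max_{j\notin\mathcal A}\big|\tilde\beta_j\hat S_j\{b(\lambda\tilde v)\}\big| .$$
This gives (b).

We have $\Lambda(0)=O_p(\delta^2)$. The Lipschitz constant of $\Lambda$ is $O_p(\delta)$, hence at most $1/2$. For small $\lambda\ge0$, the value $\lambda'=\lambda+2\{\Lambda(\lambda)-\lambda\}_+$ therefore satisfies $\lambda'\ge\Lambda(\lambda')$ and $\lambda'-\lambda\le2\Lambda(0)$. Taking $u'=\lambda'\tilde v$ for $u=\lambda v$ proves (a).

In (c), $\hat S_{\mathcal A}(\beta)=\lambda\tilde v$ and $|\tilde\beta_j\hat S_j(\beta)|\le\lambda$ for all $j$. By (A.2), $\Lambda(\lambda)-\lambda\le O_p(\delta)\theta(\beta)$. Take $\beta'=b(\lambda'\tilde v)$.

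*Scheme (T3).* The function $\lambda\mapsto p'_\lambda(t)$ is continuous, vanishes for $\lambda\le t/c_*$, and is at least $\lambda-t/c_*$. Thus $b(0)$ is a candidate for a small fixed $\lambda>0$.

For small $u\in U\setminus\{0\}$, put $t=|b_{j^*}(u)|$ and choose $\lambda\in[t/c_*,\,t/c_*+\|u\|]$ with $p'_\lambda(t)=\|u\|$. The other active slopes exceed $c_*\lambda$ in size, so their penalty derivatives vanish. Off $\mathcal A$ we have $|\hat S_j|\le C\|u\|+o_p(1)\le\lambda$. This proves (a) with $u'=u$.

In (b), suppose $u'_j\ne0$ for some $j\neq j^*$. Then $c_*\lambda>|b_j(u')|$, which forces $|u'_{j^*}|\ge c$. This contradicts $u'=O_p(\delta)$, so $u'\in U$.

In (c), take $\beta'=\beta$ if $\theta(\beta)=0$. Otherwise $\lambda\le\|\hat S(\beta)\|+\theta(\beta)/c_*=O_p(\delta)$. Then $\hat S_{\mathcal A}(\beta)=0$, and $\beta'=b(0)$ works by (A.2). ∎

**Lemma A.3.** *On a small fixed ball about $\beta_0$ there is a $C$-Lipschitz function ${\rm df}_{\mathcal A}$ such that candidates in the ball satisfy ${\rm df}={\rm df}_{\mathcal A}$ if $\theta=0$, and*
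$${\rm df}\ge{\rm df}_{\mathcal A}+\frac{c\,\theta}{\theta+\|\hat S\|}\quad\text{if }\theta>0 .$$

**Proof.** If ${\rm df}=|M|$, take ${\rm df}_{\mathcal A}=|\mathcal A|$. Otherwise let ${\rm df}_{\mathcal A}$ be the trace computed on $\mathcal A$, with diagonal entries $\hat S_j/\beta_j$ for the slopes. These entries are small and Lipschitz near $\beta_0$, so ${\rm df}_{\mathcal A}$ is Lipschitz.

Suppose an index $j$ is added to the set on which the trace is computed. By block inversion, the inverse of $\hat H+\Sigma_\lambda$, padded with zeros, increases by $aa^{\rm T}/\varsigma$. Here $a_j=1$, and the Schur complement satisfies $0<\varsigma\le\hat H_{jj}+\hat S_j/\beta_j$. So the trace increases by
$$a^{\rm T}\hat Ha/\varsigma\ \ge\ c|\beta_j|/(|\beta_j|+|\hat S_j|)>0 .$$
Add the indices of $M(\beta)\setminus\mathcal A$ one at a time. ∎

The same monotonicity shows that df is lower semicontinuous on the candidate set. That set is compact, and it is nonempty by Lemma A.2(a). Hence $\hat\beta$ exists.

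### A.2. Proof of Theorem 1

On the candidates, $\hat L$ lies between two positive constants. The mean value theorem for the logarithm gives, for each candidate $\beta'$,
$$\hat L(\hat\beta)-\hat L(\beta')\le\bar L\,\kappa_n\{{\rm df}(\beta')-{\rm df}(\hat\beta)\}\quad\text{for some }\bar L\in[c,C]. \tag{A.3}$$

*Rate.* Lemma A.2(a) with $u=0$ gives a candidate $\beta^*\in\mathbb R^{\mathcal A}$ with $\beta^*=\hat\beta^o+O_p(\delta^2)$ and $J(\beta^*)=O_p(\delta^2)$. Since $0\le{\rm df}\le d$ and $J\ge0$, (A.3) yields $\hat F(\hat\beta)\le\hat F(\beta^*)+o_p(1)$. Thus $\hat\beta$ is consistent.

Put $D=\|\hat\beta-\beta^*\|$. As $\nabla\hat F(\beta^*)=O_p(\delta)$, Taylor's formula gives $\hat F(\hat\beta)-\hat F(\beta^*)\ge cD^2-O_p(\delta)D$. Lemma A.3 gives ${\rm df}(\beta^*)-{\rm df}(\hat\beta)\le CD$. Using $\kappa_n=o_p(\delta)$ in (A.3), we find
$$cD^2+\gamma J(\hat\beta)\le O_p(\delta)D+O_p(\delta^2).$$
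Hence $D=O_p(\delta)$ and $\gamma J(\hat\beta)=O_p(\delta^2)$. In particular $M(\hat\beta)\supset\mathcal A$.

*Sparsity.* Put $\theta=\theta(\hat\beta)$, and take $\beta'$ from Lemma A.2(c). On the segment from $\hat\beta$ to $\beta'$ we have $\nabla\hat F=O_p(\delta)$. Also
$$J(\hat\beta)-J(\beta')=(\hat\beta-\beta')^{\rm T}\hat S(\hat\beta)+\beta'^{\rm T}\{\hat S_{\mathcal A}(\hat\beta)-\hat S_{\mathcal A}(\beta')\}.$$
Therefore $|\hat L(\hat\beta)-\hat L(\beta')|\le O_p(\delta)\theta$. On the event $\theta>0$, (A.3) and Lemma A.3 give
$$\frac{c\,\kappa_n\theta}{\theta+\|\hat S(\hat\beta)\|}\le O_p(\delta)\,\theta .$$
The denominator is $O_p(\delta)$, so $n\kappa_n\le O_p(1)$ on this event. Its probability therefore tends to zero, which proves (i).

*Part (ii).* By (2), $J(\hat\beta)\ge c\|\hat S_{\mathcal A}(\hat\beta)\|$. If $\gamma>0$, then $\hat\beta=b(u)$ with $u=O_p(\delta^2)$, and (A.1) applies.

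*Parts (iii) and (iv).* For $\beta=\beta_0+O_p(\delta)$ in $\mathbb R^{\mathcal A}$,
$$\hat F(\beta)=\hat F(\check\beta)+\tfrac12\|\beta-\check\beta\|_Q^2+o_p(\delta^2).$$
Between two candidates of this kind, $\kappa_n{\rm df}$ changes by $o_p(\delta^2)$. So every such candidate $\beta'$ satisfies
$$\|\hat\beta-\check\beta\|_Q^2\le\|\beta'-\check\beta\|_Q^2+o_p(\delta^2). \tag{A.4}$$
The choice $\beta'=\beta^*$ proves (iii).

For (iv), Lemma A.2(a) and (A.1) give a candidate $\beta'=\hat\beta^o+\Pi(W_n)+o_p(\delta)$. Lemma A.2(b) gives $\hat\beta=\hat\beta^o+k+o_p(\delta)$ with $k\in K$. Since $K$ is convex,
$$\|k-\Pi(W_n)\|_Q^2\le\|k-W_n\|_Q^2-\|\Pi(W_n)-W_n\|_Q^2,$$
and the right side is $o_p(\delta^2)$ by (A.4). ∎

We record a consequence for later use.

**Lemma A.4.** *In Theorem 1(iv), take simple random sampling and $\mathcal A=\{1,\dots,d\}$. The oracle property fails if, for some $k\in K$, the variable*
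$$\zeta=k^{\rm T}\nabla f(z,\beta_0)+k^{\rm T}QH^{-1}x^{\rm T}\Delta G^{-1}(y-\mu_0)$$
*is not almost surely zero. Here $\Delta$ and $G$ are evaluated at $\beta_0$.*

**Proof.** Linearizing $\check\beta$ and $\hat\beta^o$ gives $k^{\rm T}QW_n=-\hat E\zeta+o_p(\delta)$. The sampled units are independent copies of $z$, and $E\zeta=0$. So $n^{1/2}k^{\rm T}QW_n$ has a nondegenerate centered normal limit. Since $k^{\rm T}QW_n\le k^{\rm T}Q\,\Pi(W_n)$, the projection is not $o_p(\delta)$. ∎

### A.3. Proof of Corollary 1

Squared error is regular, and $\check\beta$ is the least squares estimator. Both $H$ and $Q$ separate the intercept from the slopes, and their slope blocks are multiples of the active block $\Sigma_a$ of $\Sigma$. Multiply slope vectors by $\Sigma_a^{1/2}$. Then $\Pi$ becomes Euclidean projection onto a cone with one generator in the first case, and $d_a$ orthonormal generators in the second.

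In these coordinates the limiting covariances of $\hat\beta^o$ and $\check\beta$ are $v_RI$ and $v_II$. Their cross-covariance is $v_RI$, as in [10], because $E\{x^{\rm T}R^{-1}(y-\mu_0)(y-\mu_0)^{\rm T}x\}=\phi Ex^{\rm T}x$. By (4), the limit is $Z+\Pi(Z')$, where $Z\sim N(0,v_RI)$ and $Z'\sim N\{0,(v_I-v_R)I\}$ are independent.

Along a generator, the coordinate is $Z_1+(Z_1')_+$. Given $Z'_1\le0$, its square is distributed as $v_R\chi_1^2$. Given $Z_1'>0$, it is distributed as $v_I\chi^2_1$, by the symmetry $(Z,Z')\mapsto-(Z,Z')$. Every other coordinate contributes $v_R\chi_1^2$, and the coordinates are independent. This proves (5), which is immediate if $v_I=v_R$. ∎

### A.4. Proof of Theorem 2

By (3), $\hat P(\hat\beta)\le e^{d\kappa_n}\hat P(\beta)$ for every candidate $\beta$. Uniform convergence and continuity of $P$ therefore give, for any fixed $\varepsilon>0$,
$$\text{some candidate has }\hat P\le P(\beta_0)-\varepsilon\ \Longrightarrow\ \hat\beta\text{ is bounded away from }\beta_0. \tag{A.5}$$
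The premise holds if $\nabla_{\mathcal A}P(\beta_0)^{\rm T}H^{-1}u>0$ for some $u\in U$. Indeed, for small fixed $\tau$, Lemma A.2(a) gives a candidate $\beta_0-\tau H^{-1}u+O(\tau^2)+o_p(1)$.

Let $\psi$ have entries $V'(\mu_t)/V(\mu_t)$, and define $r(\eta)=\Delta^{-1}G\psi$ on $\mathcal I^m$. Its entries are
$$r_t(\eta)=g'(\mu_t)V(\mu_t)^{1/2}\sum_{t'}R_{tt'}\,V'(\mu_{t'})V(\mu_{t'})^{-1/2}.$$
We claim that compatibility is equivalent to
$$r(\eta)=\alpha_0\mathbf 1+\alpha_1\eta\ \text{ on }\mathcal I^m,\quad\text{with }\alpha_1\ge0, \tag{A.6}$$
and that $\alpha_1$ is then a positive multiple of $a_1$.

This is clear if $V$ is constant or $R=I$. Otherwise $R_{tt'}\neq0$ for some $t\ne t'$. Under (A.6), $r_t$ does not depend on $\eta_{t'}$. So $V'V^{-1/2}$ is a nonzero constant, which means that $V^{1/2}$ is affine. Whenever $V^{1/2}$ is affine and nonconstant, $r_t=(R\mathbf 1)_tV'(\mu_t)g'(\mu_t)$, and $V'g'$ has no zero. Then (A.6) holds exactly when the row sums agree and (6) holds, since a common row sum is an eigenvalue of $R$ and so is positive. This proves the claim.

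*Part (i).* By (C4), with $\eta=x\beta_0$,
$$\nabla P(\beta_0)=-\frac\phi mE\,x^{\rm T}\Delta\psi=-\frac\phi mE\,x^{\rm T}\Delta G^{-1}\Delta\,r(\eta).$$
Suppose first that the functions $\mathbf 1,\eta,r$ are linearly independent. Choose a finite subset of $\mathcal I^m$ on which they remain so, and let $\eta$ be uniform on it. Put
$$x=(\mathbf 1,\ \eta+r/2,\ r),\qquad\beta_0=(0,1,-1/2)^{\rm T}.$$
Then $x\beta_0=\eta$ and $r=xe_3$, so $\nabla P(\beta_0)^{\rm T}H^{-1}u=-\phi u_3/m$. In each scheme, $U$ contains a vector with $u_3<0$.

The only other incompatible case is $r=\alpha_0\mathbf 1+\alpha_1\eta$ with $\alpha_1<0$. Then $r=x(\alpha_0e_1+\alpha_1\beta_0)$. For any covariate law, any $\beta_0$ with $j^*$ unique and any nonzero $u\in U$,
$$\nabla_{\mathcal A}P(\beta_0)^{\rm T}H^{-1}u=-\phi\alpha_1\beta_0^{\rm T}u/m>0 .$$
In both cases (A.5) applies.

*Part (ii).* Since $\psi=G^{-1}\Delta r$, (A.6) gives the exact identity
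$$\hat E\,\psi^{\rm T}(y-\mu)=\alpha_0\hat S_1(\beta)+\alpha_1\beta^{\rm T}\hat S(\beta).$$
Hence $\hat P=\hat F+\gamma J$ at every candidate, with $\gamma=\phi\alpha_1/m$ and
$$f=\frac1m\sum_t\frac{(y_t-\mu_t)^2-\phi V'(\mu_t)(y_t-\mu_t)}{V(\mu_t)} .$$
Put $h(\mu)=\mu^2+\phi V(\mu)$. By (C4),
$$F(\beta)=\phi+\frac1m\sum_tE\,\frac{h(\mu_{0t})-h(\mu_t)-h'(\mu_t)(\mu_{0t}-\mu_t)}{V(\mu_t)} .$$
As $h''>0$, (C2) gives $F(\beta)\ge\phi+c\|\beta-\beta_0\|^2$. So $f$ is regular, and Theorem 1(i) and (ii) apply. If $V$ is constant and $R=I$, then $\nabla\hat F=-2\hat S/m$. In that case $W_n=0$, and Theorem 1(iii) applies.

*Part (iii).* Here $\gamma=0$. If $V$ is constant and $R\ne I$, then $\hat P$ comes from (7) with $\Phi(\mu)=\|\mu\|^2/(mV)$. Apply Theorem 4(ii), whose proof does not use the present theorem, with independent bounded errors of variance $\phi V$.

If $V$ is not constant, then $V'g'=a_0\ne0$. Take any covariate law satisfying (C2), and nonzero slopes of distinct sizes. Take a response law whose conditional support contains a product of three-point sets. For $k\in K\setminus\{0\}$, the variable $\zeta$ is a quadratic polynomial in $y$. Its coefficient of $y_t^2$ is
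$$-(xk)_t\,\mu'(\eta_t)V'(\mu_{0t})/\{mV(\mu_{0t})^2\},$$
which is nonzero for some $t$ with positive probability. A nonzero quadratic cannot vanish on a product of three-point sets, so Lemma A.4 applies. ∎

### A.5. Proof of Theorem 3

*Expansion at the intercept-only fit.* Write $R\mathbf 1=\rho\mathbf 1$, $v=p(1-p)$, $q=1-2p$ and $h=\beta-\beta^\circ$. For the logit link,
$$S=E\,x^{\rm T}A^{1/2}R^{-1}A^{-1/2}(y-\mu),\qquad mP=\sum_tE\{y_te^{-\eta_t}+(1-y_t)e^{\eta_t}\}.$$
Thus $P(\beta_0)=P(\beta^\circ)=1$, $S(\beta^\circ)=C^R$ and $C_1^R=C_1^I=0$. Taylor expansion gives
$$S_1=\frac q2h^{\rm T}C^R-\frac q{2\rho}h^{\rm T}C^I-\frac v\rho E\mathbf 1^{\rm T}xh+O(\|h\|^2), \tag{A.7}$$
$$m(P-1)=-q\,E\mathbf 1^{\rm T}xh-\Big(2+\frac{q^2}v\Big)h^{\rm T}C^I+O(\|h\|^2).$$
Eliminating $E\mathbf 1^{\rm T}xh$, we obtain
$$m(P-1)=\frac{\rho q}vS_1-\frac{\rho q^2}{2v}h^{\rm T}C^R-\Big(2+\frac{q^2}{2v}\Big)h^{\rm T}C^I+O(\|h\|^2). \tag{A.8}$$
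Moreover, $\beta_0^{\rm T}C^I=\sum_tE\{g(\mu_{0t})-g(p)\}(\mu_{0t}-p)>0$. By the sign condition, $C^R_{j_0}\neq0$ for some active slope $j_0$.

*A candidate near $\beta^\circ$.* Candidates under (T2) or (T3) are also candidates under (T1), so we consider only those two schemes. Let $\omega_j=1/|\tilde\beta_j|$ under (T2) and $\omega_j=1$ under (T3). Then $\min_j\omega_j\ge c$ and $\omega_{j_0}\le C$. Let $\Psi=\hat S$, except that $\Psi_j=\hat S_j+2\beta_j$ for $j\geq2$ under HARD. Consider
$$\mathcal D=\Big\{\beta:\ |h_1|\le C_0\tau,\ \sum_{j\ge2}\omega_j|\beta_j|\le\tau\Big\}.$$
The coefficient of $h_1$ in (A.7) is $-vm/\rho$. Choose $C_0$ large and then $\tau$ small. Then $\mathcal D\subset\mathcal B$, and $h_1\hat S_1<0$ on the faces $|h_1|=C_0\tau$. Throughout $\mathcal D$ we have $\Psi=C^R+O(\tau)+o_p(1)$.

By Brouwer's theorem, the map sending $\beta$ to the projection of $\beta+\Psi(\beta)$ onto $\mathcal D$ has a fixed point. At that point $\Psi(\beta)$ lies in the normal cone of $\mathcal D$. The sign on the faces forces $\hat S_1(\beta)=0$. Also
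$$\lambda':=\max_{j\ge2}|\Psi_j|/\omega_j\ge|\Psi_{j_0}|/\omega_{j_0}\ge c,$$
with $c$ independent of $\tau$. The normal cone condition then gives $\sum_{j\ge2}\omega_j|\beta_j|=\tau$, and $\Psi_j=\lambda'\omega_j\operatorname{sgn}\beta_j$ for every nonzero slope. For small $\tau$, this says that $\beta$ solves (1), with $\lambda=\lambda'$ for ALASSO and SCAD and $\lambda=\lambda'/2$ for HARD.

*Part (i).* If the slope $\beta_j$ is nonzero, then $|\Psi_j|=\lambda'\omega_j\ge c$. So $C^R_j$ has the sign of $\beta_j$, with $|C_j^R|\ge c$, and $C^I_j$ has the same sign. Also $\omega_j=|\Psi_j|/\lambda'\le C$ for these $j$. Hence $h^{\rm T}C^R\ge0$ and $h^{\rm T}C^I\ge c\tau$. By (A.8),
$$\hat P(\beta)\le1-c\tau+O(\tau^2)+o_p(1).$$
Fix $\tau$ small and apply (A.5).

*Part (ii).* Now $C^R=C^I$, and this vector and $p$ are continuous in $\vartheta$. For small $\vartheta$, the index $j_0$ and all constants above can be chosen independently of $\vartheta$. So can the Lipschitz constant of $P$. Thus $\|\hat\beta-\beta_0\|>\varepsilon$, with $\varepsilon$ independent of $\vartheta$.

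If $\hat\beta_d\ne0$, the selected tuning value is $\lambda=|\tilde\beta_d\hat S_d(\hat\beta)|\le C|\vartheta|+o_p(1)$. The logistic risk is strongly convex on $\mathcal B$, with gradient $-S$. By (2) and (1),
$$c\varepsilon^2\le(\beta_0-\hat\beta)^{\rm T}S(\hat\beta)\le\beta_0^{\rm T}\hat S(\hat\beta)+o_p(1)\le d\lambda+o_p(1).$$
This is impossible when $|\vartheta|$ is small enough. ∎

### A.6. Proofs of Theorems 4 and 5

For $f=\ell(y,\mu)$ we have $\nabla f=-x^{\rm T}\Delta\nabla^2\Phi(\mu)(y-\mu)$. By (C3), $F(\beta_0)>0$. By (C2),
$$F(\beta)-F(\beta_0)=E\ell(\mu_0,\mu)\ge c\|\beta-\beta_0\|^2 .$$
So $f$ is regular, and Theorem 1(i) gives selection consistency.

*Theorem 4(i).* Here $\nabla\hat F=-c\hat S$, so $W_n=0$. Apply Theorem 1(iii).

*Theorem 4(ii).* The matrix function $T(\eta)=\Delta^{-1}G\,\nabla^2\Phi\,\Delta$ is not a constant multiple of $I$. Either it is nonscalar at some point, or it takes two different scalar values. So there are a finite set $\mathcal E\subset\mathcal I^m$ and a function $\xi:\mathcal E\to\mathbb R^m$ such that $T\xi$ is not a constant multiple of $\xi$. Enlarge $\mathcal E$, extending $\xi$ by zero, so that $\mathbf 1$ and $\eta$ are linearly independent on it. Let $\eta$ be uniform on $\mathcal E$, let $\sigma$ be an independent symmetric sign, and put
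$$x=(\mathbf 1,\ \eta+\sigma\xi/2,\ \sigma\xi),\qquad\beta_0=(0,1,-1/2)^{\rm T}.$$
Then $x\beta_0=\eta$ does not depend on $\sigma$. Choose $u\in U$ with $u_3\ne0$, and put $k=-H^{-1}u$ and $k'=H^{-1}Qk$.

The parts of $xk$ and $xk'$ that are odd in $\sigma$ have the forms $\alpha\sigma\xi$ and $\alpha'\sigma\xi$, with $\alpha$ and $\alpha'$ constant. Since
$$-u_3=(Hk)_3=\alpha\,E\,\xi^{\rm T}\Delta G^{-1}\Delta\xi,$$
we have $\alpha\ne0$. In Lemma A.4,
$$\zeta=(y-\mu_0)^{\rm T}G^{-1}\Delta\,(xk'-Txk).$$
If $\zeta=0$ almost surely, nonsingularity of $\operatorname{Cov}(y\mid x)$ gives $Txk=xk'$. Taking odd parts yields $T\xi=(\alpha'/\alpha)\xi$, a contradiction. So Lemma A.4 applies.

*Theorem 4(iii).* This is the integrability obstruction of [13, Section 9.3]. Suppose $\nabla^2\Phi=cG^{-1}$, so that $c>0$, and choose $t\ne t'$ with $(R^{-1})_{tt'}\ne0$. The entry $\partial_t^2\Phi$ depends only on $\mu_t$. Hence
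$$0=\partial_{t'}\partial_t^2\Phi=c\,(R^{-1})_{tt'}\,V(\mu_{t'})^{-1/2}\,\partial_t\{V(\mu_t)^{-1/2}\},$$
and $V$ is constant.

*Theorem 5.* Apply Theorem 1(i) and (ii). For an estimated $R$, note that $\hat S$ and $\hat H$ are linear in the entries of $R^{-1}$, and that each coefficient in $\hat S(\beta_0)$ is a weighted mean of a centered variable. Thus $\hat S(\beta_0)=O_p(\delta)$, and the convergence of $\hat S$ and $\hat H$ in Lemma A.1 still holds. These are the only stochastic properties of $\hat S$ and $\hat H$ used in the proof of Theorem 1. ∎
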